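# The Gap in Finite Convex Integration: Sharp Bounds in Every Dimension

Claude

*Autonomous unpublished manuscript*

The convex functions with prescribed subgradients at finitely many points, and a prescribed value at one of them, lie between two extremal functions. Suppose that the subgradients have norm at most 1 and that the set of points is within Hausdorff distance $h\le 1$ of the Euclidean unit ball of $\mathbb R^n$, $n\ge2$. We prove that the largest possible gap at these points is $h\sqrt{n\ln(1+n^{-1}h^{-2/3})}$, up to absolute constants. In particular, the best bound independent of the dimension is of order $h^{2/3}$.

## 1. Introduction

Let $X$ be a finite-dimensional normed space with closed unit ball $B$, and let $\{(x_i,x_i^*)\}_{i\in I}\subset X\times X^*$ be a finite family with $0\in I$. We call the $x_i$ nodes and the $x_i^*$ slopes. For $\lambda_0\in\mathbb R$, let $\mathcal F$ be the set of lower semi-continuous convex functions $f$ such that

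$$f(x_0)=\lambda_0\quad\text{and}\quad x_i^*\in\partial f(x_i)\quad\forall\, i\in I. \tag{Int}$$

This set is nonempty exactly when the family is cyclically monotone (Rockafellar [10]). In that case, Lambert, Crouzeix, Nguyen and Strodiot [8, Theorem 4.5] obtain $f^-,f^+\in\mathcal F$ with

$$f^-\le f\le f^+\quad\forall\, f\in\mathcal F.$$

Our purpose is to complete this theorem with an optimal bound on $f^+-f^-$.

For $0<h\le1$, call the family *$h$-admissible* if it is cyclically monotone, its slopes have norm at most 1, every point of $B$ is within $h$ of a node, and every node is within $h$ of $B$. Other radii and slope bounds follow by scaling. Set

$$G_X(h)=\sup\ \max_{i\in I}\,[f^+(x_i)-f^-(x_i)],$$

the supremum being over all $h$-admissible families. We write $G_n$ when $X$ is the Euclidean space $\mathbb R^n$.

In [8, Section 6], the gap is bounded by the cost of a cheapest chain of nodes, but no general rate is given. Bartz and Reich [2] extend the extremal functions to arbitrary families and to abstract convexity. The closest result we know is due to Ford [6], in the language of Kantorovich potentials. His Theorem 1.5, which covers more general sets and costs, gives $G_n(h)=O(h^{1/2})$. He obtains the order $h$ for nodes on a grid, and asks whether the general exponent is optimal.

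We prove that, for all $n\ge2$ and $0<h\le1$,

$$c\,E_n(h)\le G_n(h)\le C\,E_n(h),\qquad E_n(h)=h\sqrt{n\ln\Big(1+\frac1{nh^{2/3}}\Big)}. \tag{1}$$

Here and below, $c$ and $C$ are positive absolute constants. Thus the order is $h\sqrt{\ln(1/h)}$ when $n$ is fixed and $h\to0$, and it is $h^{2/3}$ as soon as $n\ge h^{-2/3}$. We also show that no norm does better than $h^{2/3}$ in sufficiently high dimension, and that the optimal dimension-free exponent for the $\ell_1$ norm is $1/2$.

Section 2 contains the preliminaries and Section 3 the upper bounds. In Section 4, a construction on the integer lattice gives the optimality of the dimension-free exponents. The proof of (1) is completed in Section 5. We end with the case of one variable and two other remarks.

The Euclidean norm is written $|\cdot|$, and $\mathbf 1=(1,\dots,1)$.

## 2. Chains and second differences

For $i,j\in I$, define

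$$d(i,j)=\min\Big[\sum_{k=0}^{m-1}\langle x^*_{j_{k+1}}-x^*_{j_k},x_{j_{k+1}}-x_{j_k}\rangle\ :\ m\ge1,\ j_0=i,\ j_m=j\Big].$$

For a cyclically monotone family, $d$ is a pseudo-metric. We use three facts from [8], none of which involves the norm.

- $f^-(x)=\max_i[f^-(x_i)+\langle x_i^*,x-x_i\rangle]$ (Theorem 3.4). Hence $f^-$ is 1-Lipschitz for an admissible family.
- $f^+(x_i)-f^-(x_i)\le d(0,i)$ (Proposition 6.2).
- If $\lambda\in\mathbb R^I$ satisfies
$$\lambda_j-\lambda_i\ge\langle x_i^*,x_j-x_i\rangle\quad\forall\, i,j\in I, \tag{2}$$
then the family is cyclically monotone, and $f^-(x_i)\le\lambda_i\le f^+(x_i)$ for the initial value $\lambda_0$ (Propositions 3.5 and 3.6 and their proofs).

The last fact is our source of lower bounds. Suppose that the slopes have norm at most $L$, that the nodes are within Hausdorff distance $Rh$ of $RB$, and that two vectors $\lambda^+,\lambda^-$ satisfy (2) with $\lambda_0^+=\lambda_0^-$. After scaling,

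$$G_X(h)\ge\frac{\lambda_i^+-\lambda_i^-}{RL}\quad\forall\, i\in I. \tag{3}$$

For instance, $\|x\|$ and $\max(\|x\|,h/2)-h/2$ have a common subgradient at $x_0=0$ and wherever $\|x\|>h/2$. Therefore $G_X(h)\ge h/2$.

In the rest of this section and in the next one, the family is $h$-admissible. We first check that it is enough to study the gap at the nodes.

**Proposition 2.1.** *If $\|x\|\le1-h$, then $f^+(x)-f^-(x)\le\max_i[f^+(x_i)-f^-(x_i)]+2h$.*

**Proof.** Given $e^*\in X^*$, take a unit vector $e$ with $\langle e^*,e\rangle=\|e^*\|$. A node within $h$ of $x+he$ satisfies $\|x_i-x\|\le2h$ and $\langle e^*,x_i-x\rangle\ge0$. By separation, $x$ is a convex combination of nodes within $2h$ of $x$. The result follows because $f^+$ is convex and $f^-$ is 1-Lipschitz. □

Next, define

$$\Delta(x,v)=f^-(x+v)+f^-(x-v)-2f^-(x),\qquad \omega(x)=\max_{\|v\|\le2h}\Delta(x,v).$$

We have $\Delta\ge0$ and $\omega\le4h$.

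**Proposition 2.2.** *Let $a,b\in B$, $\|x_i-a\|\le h$ and $\|x_j-b\|\le h$. For an integer $m\ge1$, set $z_k=a+\frac km(b-a)$. Then*

$$d(i,j)\le\frac8m+4\sum_{k=0}^m\omega(z_k). \tag{4}$$

**Proof.** Let $\varphi_l(x)=f^-(x)-f^-(x_l)-\langle x_l^*,x-x_l\rangle$. This function is convex and nonnegative, vanishes at $x_l$, and has the same second differences as $f^-$. Moreover,

$$\langle x_l^*-x_{l'}^*,x_l-x_{l'}\rangle=\varphi_l(x_{l'})+\varphi_{l'}(x_l).$$

Let $z=x_l+e$ with $\|e\|\le h$. Convexity gives $\varphi_l(z+2e)\ge3\varphi_l(z)$, so $\varphi_l(z)\le\Delta(z,2e)\le\omega(z)$. Hence, for $\|w\|\le h$,

$$\varphi_l(z+2w)\le\Delta(z,2w)+2\varphi_l(z)\le3\omega(z).$$

By convexity again, for any $v$ and for $\|w\|,\|w'\|\le h$,

$$\begin{aligned}\varphi_l(z+v+w)+\varphi_l(z-v+w')&\le\tfrac12[\varphi_l(z+2v)+\varphi_l(z-2v)]+3\omega(z)\\&\le\tfrac12\Delta(z,2v)+4\omega(z).\end{aligned}$$

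Take $v=(b-a)/m$ and choose nodes $x_{j_k}$ within $h$ of $z_k$, with $j_0=i$ and $j_m=j$. Grouping the terms of the chain according to the function $\varphi_{j_k}$, we obtain

$$d(i,j)\le\sum_{k=0}^m\big[\tfrac12\Delta(z_k,2v)+4\omega(z_k)\big].$$

The sum of the $\Delta(z_k,2v)$ telescopes to four increments of $f^-$, each at most $2\|v\|\le4/m$ in absolute value. □

With $m=\lceil h^{-1/2}\rceil$ and $\omega\le4h$, we recover Ford's exponent for every norm:

$$G_X(h)\le56\,h^{1/2}. \tag{5}$$

## 3. Upper bounds for the gap

To improve on (5), we choose segments along which $\omega$ is small. Consider the following smoothness condition, where $A\ge1$:

$$\|x+v\|^2+\|x-v\|^2\le2\|x\|^2+2A\|v\|^2\quad\forall\,x,v\in X. \tag{S}$$

It holds with $A=1$ in Euclidean spaces, and with $A=p-1$ in $\ell_p^n$ for $2\le p<\infty$ (see [1]). We shall touch a convex function from above by a paraboloid, as in the smooth variational principle of Borwein and Preiss [3]. Here the function is a weighted sum of values of $f^-$ along a whole path.

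**Proposition 3.1.** *Under (S), $d(i,i')\le576\,A\,h^{2/3}$ for all $i,i'\in I$.*

**Proof.** Take $a,a'\in B$ within $h$ of $x_i,x_{i'}$. Set $m=\lfloor h^{-2/3}\rfloor$, $t_k=k/m$ and

$$H(b)=\sum_{k=1}^mt_k^{-3/2}\big[f^-(a+t_k(b-a))+f^-(a'+t_k(b-a'))\big].$$

Since $\sum_{k=1}^m t_k^{-1/2}\le2m$, the function $H$ is $4m$-Lipschitz. Let $b$ maximize $H(b)-4m\|b\|^2$ on $X$. Comparison with $0$ gives $b\in B$. Comparison with $b\pm\zeta$ gives

$$H(b+\zeta)+H(b-\zeta)-2H(b)\le8Am\|\zeta\|^2\quad\forall\,\zeta\in X. \tag{6}$$

Every term of $H$ has nonnegative second differences. So, for $k\ge1$ and $z_k=a+t_k(b-a)$, we have $t_k^{-3/2}\Delta(z_k,t_k\zeta)\le8Am\|\zeta\|^2$. It follows that

$$\omega(z_k)\le32Amh^2t_k^{-1/2},\qquad\sum_{k=1}^m\omega(z_k)\le64Am^2h^2.$$

If $x_j$ is within $h$ of $b$, then (4) yields

$$d(i,j)\le8/m+16h+256Am^2h^2\le288Ah^{2/3}.$$

The same bound holds for $d(i',j)$. □

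In low dimension it is better to average over $b$. Averaged bounds on the local oscillation of $\partial f$ appear in [4] and, through the mass of the Laplacian, in [7, Theorem 2.2]. The next lemma uses the same idea, with a Gaussian kernel to keep the dependence on $n$ linear.

**Lemma 3.2.** *In the Euclidean space $\mathbb R^n$, the mean of $\omega$ on any ball of radius $t$ is at most $2\pi nh^2/t$.*

**Proof.** Let $Y$ be a standard Gaussian vector and $f_s(x)=\mathbb E f^-(x+\sqrt s\,Y)$. Take $s=2\pi h^2$ and $|v|=2h$. Given the sign of $\langle Y,v\rangle$, the conditional mean of $\sqrt s\,Y$ is $\pm v$. By Jensen's inequality, $\Delta(x,v)\le2[f_s(x)-f^-(x)]$. As $\Delta(x,\cdot)$ is convex, the heat equation gives

$$\omega(x)\le2[f_s(x)-f^-(x)]=\int_0^{s}\operatorname{div}\nabla f_\tau(x)\,d\tau.$$

Since $|\nabla f_\tau|\le1$, the divergence theorem bounds the mean of the integrand on the ball by $n/t$. □

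**Proposition 3.3.** *In the Euclidean space $\mathbb R^n$, $d(i,i')\le C E_n(h)$ for all $i,i'\in I$.*

**Proof.** Set $t_0=n^{3/2}h$. If $t_0\ge1$, then $E_n(h)\ge\sqrt{\ln2}\,h^{2/3}$ and Proposition 3.1 applies. Otherwise, set $\ell=1+\ln(1/t_0)$, so that $E_n(h)$ and $h\sqrt{n\ell}$ agree up to absolute constants. Since $h^2n\ell\le t_0^2\ell\le1$, the integer $m=\lfloor1/(h\sqrt{n\ell})\rfloor$ is positive.

Take $a\in B$ within $h$ of $x_i$. For $b\in B$, let

$$z_k=a+t_k(b-a),\qquad t_k=t_0+(1-t_0)k/m,$$

and let $x_{j'},x_j$ be nodes within $h$ of $z_0$ and $z_m=b$ respectively.

The ball $a+t_0(B-a)\subset B$ has radius $t_0\ge h$ and contains $a$ and $z_0$. Apply Proposition 3.1, after scaling, to the nodes within $h$ of this ball. This gives

$$d(i,j')\le576\,t_0^{1/3}h^{2/3}=576\,h\sqrt n.$$

Therefore $d(i,j)\le576h\sqrt n+8/m+4\sum_k\omega(z_k)$.

When $b$ is uniform in $B$, the point $z_k$ is uniform in a ball of radius $t_k\ge\max(t_0,k/m)$. By Lemma 3.2, the mean of $\sum_k\omega(z_k)$ is at most

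$$2\pi nh^2(1/t_0+m\ell)\le4\pi h\sqrt{n\ell}.$$

Add the corresponding bound for $d(i',j)$, and choose $b$ at which the sum of the two bounds does not exceed its mean. □

## 4. Construction of a family with a large gap

We look for a polyhedral function whose regions of affinity contain, near every point, a long segment in the direction $\mathbf 1$. Two translates of such a function have many common subgradients.

Let $J$ be either $\{0,1,2,3,4\}$ or $\mathbb Z$, and let $\Lambda\ge100$. When $J=\mathbb Z$, define the increasing sequence of *thresholds*

$$\mu_{4a+b}=\Lambda a+20b,\qquad a\in\mathbb Z,\quad b\in\{1,2,3,4\}.$$

When $J$ is finite, keep only $\mu_1,\dots,\mu_4$, and put $\mu_0=-\infty$, $\mu_5=+\infty$. Define $\gamma$ on $J$ by $\gamma(0)=0$ and $\gamma(l)-\gamma(l-1)=\mu_l$.

For $q\in J^N$, let $S(q)=\sum_jq_j$. Find the first entry of $q$ that is not a multiple of 4, and let $\chi(q)\in\{0,1\}$ be the parity of the sum of the entries after it. If all entries are multiples of 4, let $\chi(q)=0$. Finally, set

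$$\Gamma(q)=\sum_{j=1}^N\gamma(q_j)+\tfrac12S(q)^2+\tfrac1{10}\chi(q).$$

We say that $q$ is *optimal at* $x\in\mathbb R^N$ if it maximizes $\langle x,q\rangle-\Gamma(q)$ on $J^N$. Such a $q$ exists, since $\Gamma$ grows quadratically when $J=\mathbb Z$. The essential feature of the next lemma is that its constants do not depend on $N$.

**Lemma 4.1.** *Every $x\in\mathbb R^N$ can be changed in at most one coordinate, by at most 60, into a point $\hat x$ with the following property: a single vector of $J^N$ is optimal at $\hat x+\theta\mathbf 1$ for all $|\theta|\le1/20$.*

**Proof.** Let $q$ be optimal at $x$, and let $k=S(q)$. Changing one entry of $q$ by $\pm1$ shows that

$$\mu_{q_j}-0.6\le x_j-k\le\mu_{q_j+1}+0.6\quad\forall\, j. \tag{7}$$

Consequently, if $q'$ is optimal at $x'$ and $k'=S(q')$, then

$$x'_j-k'<x_j-k-1.2\ \Longrightarrow\ q'_j\le q_j, \tag{8}$$

and the same holds with the two points exchanged.

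Call $j$ *close* if $x_j-k$ is within 10 of a threshold, that is, if it lies in one of the intervals $[\Lambda a+10,\Lambda a+90]$ (with $a=0$ when $J$ is finite). If $j$ is not close, (7) shows that $q_j$ is a multiple of 4 and that

$$|(x'_j-k')-(x_j-k)|\le9\ \Longrightarrow\ q'_j=q_j. \tag{9}$$

We distinguish two cases.

*i) No index is close.* Let $q'$ be optimal at $x+\theta\mathbf 1$, with $|\theta|\le1/20$. If $k'\ge k+2$, then (8) gives $q'\le q$, which is absurd. Likewise $k'\le k-2$ is impossible. Hence $q'=q$ by (9), and $\hat x=x$ is suitable.

*ii) Some index is close.* Let $i$ be the first one, with $x_i-k\in[\Lambda a+10,\Lambda a+90]$. By (7), $4a\le q_i\le4a+4$. For $b=1,2,3$, let $x^b$ be obtained by replacing $x_i$ with

$$k+\Lambda a+20b+10.$$

The change is at most 60, and $x_i^b-k$ is the midpoint of $[\mu_{4a+b},\mu_{4a+b+1}]$. We show that one of these three points is suitable.

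Let $q'$ be optimal at $x^b+\theta\mathbf 1$, with $|\theta|\le1/20$. If $k'\ge k+2$, then (8) gives $q'_j\le q_j$ for $j\ne i$, while (7) applied to $q'$ gives $q'_i\le4a+b\le q_i+3$. Thus $k'\le k+3$ in all cases, and symmetrically $k'\ge k-3$. Now (9) and (7) imply

$$q'_j=q_j\quad(j<i),\qquad q'_i=4a+b. \tag{10}$$

We may therefore maximize over the vectors satisfying (10). For these vectors, $\chi(q')$ is the parity of $l=\sum_{j>i}q'_j$. Let $W(l)$ be the maximum of $\sum_{j>i}[x_jq'_j-\gamma(q'_j)]$ for given $l$. This is a supremal convolution of concave sequences, so it is concave: its increments $\nu_l=W(l)-W(l-1)$ are obtained by merging theirs in nonincreasing order (see, for instance, [9]).

Set $k_0=q_1+\dots+q_{i-1}+4a$. When $l-1$ is replaced by $l$, the best value of the objective increases by $D_l-b+\theta$, where

$$D_l=\nu_l-k_0-l+\tfrac12+\tfrac{(-1)^l}{10}.$$

The numbers $D_l$ depend neither on $b$ nor on $\theta$, and

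$$D_l-D_{l+1}\ge1+\tfrac{(-1)^l}5. \tag{11}$$

Suppose that each of $1,2,3$ is within $1/20$ of some $D_l$. These three values have successive differences at most $1.1$. By (11), $D_l-D_{l+2}\ge2$, so their indices are consecutive. But then one of the two differences is at least $1.2$, a contradiction.

Hence some $b$ satisfies $|D_l-b|>1/20$ for all $l$. (If $i=N$, there are no $D_l$ and any $b$ will do.) For this $b$, the signs of $D_l-b+\theta$ do not depend on $\theta$. Neither does the best $l$, nor a vector attaining $W(l)$. Take $\hat x=x^b$. □

**Proposition 4.2.** *Let $1\le p\le2$, and let $T:X\to\mathbb R^N$ be linear. Assume that $\|Tx\|_p\le\|x\|$ for all $x$, and that every $y\in\mathbb R^N$ has a preimage of norm at most $2\|y\|_p$. Then, for $0<h\le1$,*

$$G_X(h)\ge c\min\{hN^{1/p},\,h^{p/(p+1)}\}.$$

**Proof.** Since $G_X(h)\ge h/2$, we may assume that $h\le1/2$. By discarding coordinates, it is enough to prove $G_X(h)\ge chN^{1/p}$ when $N^{1+1/p}\le1/(2h)$.

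Take $J=\{0,\dots,4\}$ and consider the convex functions

$$g_\pm(x)=\max_{q\in J^N}\big[\langle Tx,q\rangle-\Gamma(q)\pm S(q)/20\big].$$

Let $R=200/h$. The vectors $-60\cdot\mathbf 1$ and $(4N+141)\mathbf 1$ have preimages $a_0,a_1$ of norm at most $290N^{1+1/p}\le R$. Complete them into a finite set $\{a_i\}\subset RB$ that comes within 80 of every point of $RB$.

By Lemma 4.1, there are $x_i\in X$ with $\|x_i-a_i\|\le120$ and $\|Tx_i-Ta_i\|_\infty\le60$, and $q^i\in J^N$ attaining both maxima at $x_i$. Then $x_i^*=T^*q^i$ is a common subgradient of $g_+$ and $g_-$, of norm at most $L=4N^{1-1/p}$. The vectors $\lambda_i^\pm=g_\pm(x_i)$ satisfy (2), and the nodes are within Hausdorff distance $200=Rh$ of $RB$.

All coordinates of $Tx_0$ are nonpositive, and all those of $Tx_1$ are at least $4N+81$. By (7), $q^0=0$ and $q^1=4\cdot\mathbf 1$. Thus $\lambda_0^+=\lambda_0^-$ and $\lambda_1^+-\lambda_1^-=2N/5$. Inequality (3) gives $G_X(h)\ge hN^{1/p}/2000$. □

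The dimension-free results follow.

**Theorem 4.3.** *Let $0<h\le1$.*

*i) If (S) holds, then $G_X(h)\le576Ah^{2/3}$.*

*ii) There is $n(h)$ such that $G_X(h)\ge ch^{2/3}$ for every $X$ of dimension at least $n(h)$. For Euclidean spaces, dimension at least $h^{-2/3}$ is enough.*

*iii) If $X=\ell_1^n$ and $n\ge h^{-1/2}$, then $ch^{1/2}\le G_X(h)\le56h^{1/2}$.*

**Proof.** i) follows from Proposition 3.1. For iii), and for the Euclidean case of ii), use (5) and Proposition 4.2 with $T$ the identity.

For general $X$, let $N=\lceil h^{-2/3}\rceil$. By Dvoretzky's theorem [5], if $\dim X$ is large enough in terms of $N$, there is a linear map $U:\mathbb R^N\to X^*$ with $|q|/2\le\|Uq\|\le|q|$. Its adjoint satisfies the assumptions of Proposition 4.2 with $p=2$. □

**Remark 4.4.** The exponent $2/3$ is also exact for infinite $h$-admissible families in an infinite-dimensional Hilbert space, the gap being the supremum of $f(x_i)-g(x_i)$ over $i\in I$ and $f,g\in\mathcal F$. For the upper bound, define $d$ by an infimum; the subgradient inequalities still bound this difference by $d(0,i)$. Replace $f^-$ by $\sup_i[f(x_i)+\langle x_i^*,\cdot-x_i\rangle]$ for some $f\in\mathcal F$. In Proposition 3.1, take a point $b$ whose value is within $\delta$ of the supremum and at least the value at 0. This adds $2\delta$ to (6), and we let $\delta\to0$. For the lower bound, let $T$ be an orthogonal projection and use all points of $RB$ as the $a_i$.

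## 5. The Euclidean gap in every dimension

It remains to produce the logarithm in (1). We do so by placing copies of the preceding construction at many scales along a cone. First we rewrite Lemma 4.1 in terms of squared distances.

Fix $n\ge2$ and set

$$\rho=300\,n^{3/2},\qquad\kappa=\sqrt n/50.$$

Points of $\mathbb R\times\mathbb R^{n-1}$ are written $\zeta=(\sigma,\eta)$, and $\sigma_z$ is the first coordinate of $z$.

**Lemma 5.1.** *There are a lattice $Z\subset\mathbb R^n$ and weights $w_z\ge0$ such that the functions $P_z(\zeta)=|\zeta-z|^2+w_z$ satisfy:*

*i) $\min_{z\in Z}P_z\le\rho^2$ everywhere;*

*ii) for every $(\sigma,\eta)$, there are $\eta'$ with $|\eta'-\eta|\le60$ and $z\in Z$ such that*

$$P_{z'}(\sigma,\eta')-P_z(\sigma,\eta')\ge\kappa|\sigma_{z'}-\sigma_z|\quad\forall\,z'\in Z.$$

**Proof.** Suppose first that $n<2400$, so that $\kappa\le1$. Take $Z=\{z\in\mathbb Z^n:z_1\equiv z_2 \bmod 2\}$ and $w_z=0$. Then i) is clear. Let $k$ be an integer nearest to $\sigma$, and move $\eta_1$ by at most 1 to an integer of the same parity as $k$. Let $z$ be a nearest integer point with $z_1=k$. If $|z'_1-k|=l$, the difference in ii) is at least $l^2-l$, and at least $l^2-l+1$ when $l$ is odd. It is therefore at least $l$.

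Now let $n\ge2400$. Take $N=n$, $J=\mathbb Z$ and $\Lambda=100n$. The sequence $\mu_l-\Lambda(2l-1)/8$ is 4-periodic and bounded by $\Lambda$ in absolute value. If $\tau$ is its mean, then $|\gamma(l)-\Lambda l^2/8-\tau l|\le4\Lambda$. Hence

$$\Gamma(q)=\tfrac{25n}2|q|^2+\tfrac12S(q)^2+\tau S(q)+r(q),\qquad|r(q)|\le401n^2.$$

Let $e=\mathbf 1/\sqrt n$ and identify $e^\perp$ with $\mathbb R^{n-1}$. For $q=\alpha e+\beta$ with $\beta\perp e$, put

$$z=(5\sqrt{26}\,n\alpha,\ 25n\beta),\qquad w_z=50n\,[r(q)+401n^2].$$

With $x=\tau\mathbf 1+\frac{\sqrt{26}}5\sigma e+\eta$, expansion of the square shows that

$$P_z(\sigma,\eta)-50n\,[\Gamma(q)-\langle x,q\rangle]$$

does not depend on $q$. Every point has squared distance at most $650n^3/4$ from the lattice of these $z$, and $w_z\le40100n^3$. This proves i).

Lemma 4.1 changes one coordinate of $x$ by some $\delta$ with $|\delta|\le60$. Subtract $(\delta/n)\mathbf 1$ from the resulting point. The total displacement is orthogonal to $e$ and has norm at most 60, so it only changes $\eta$ into an allowed $\eta'$. Since $|\delta/n|\le1/40$, a single $q$ remains optimal under all further shifts $\theta\mathbf 1$ with $|\theta|\le1/40$. Therefore

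$$P_{z'}(\sigma,\eta')-P_z(\sigma,\eta')\ge\frac{50n}{40}|S(q')-S(q)|=\frac{\sqrt n}{4\sqrt{26}}|\sigma_{z'}-\sigma_z|,$$

which implies ii). □

**Lemma 5.2.** *Let $K\ge1$ be an integer and $s_k=200\cdot2^k\rho\sqrt K$. There are convex functions $g_+,g_-$ on $\{(s,y)\in\mathbb R\times\mathbb R^{n-1}:s>0\}$ such that:*

*i) $g_+-g_-$ equals $0$ for $s\le s_0$ and $\kappa\sqrt K/5$ for $s\ge s_K$;*

*ii) whenever $|y|\le s$, there is $y'$ with $|y'|\le s$ and $|y'-y|\le240$ such that $g_+$ and $g_-$ have a common subgradient of norm at most 4 at $(s,y')$.*

**Proof.** Set $R_k=s_k/\sqrt K\ge200\rho$. Let $\psi$ be the $C^1$ function that vanishes on $(0,s_0]$, is affine on $[s_K,\infty)$, and differs from $R_k^2/s$ by an affine function on $[s_k,s_{k+1}]$ for $0\le k<K$. Its derivative increases by $3/(4K)$ on each of these $K$ intervals. Hence

$$F(s,y)=|y|^2/s+\psi(s)$$

is convex, and $|\nabla F|\le3$ where $|y|\le s$. Set $g_\pm=F$ for $s\le s_0$, and $g_\pm=F\pm\kappa\sqrt K/10$ for $s\ge s_K$.

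On the strip $s_k\le s\le s_{k+1}$, use the coordinates

$$\zeta=(\sigma,\eta)=\frac{s_k}s(R_k,y),\qquad R_k/2\le\sigma\le R_k.$$

Let $Z_k$ consist of $Z$ together with all points $z$ such that $\sigma_z\notin(0.6R_k,0.9R_k)$. The latter points receive the weight 0, even if they belong to $Z$. Define

$$u_z=\frac{k\kappa}{10\sqrt K}+\frac\kappa{s_k}\min\{(0.8R_k-\sigma_z)_+,\ 0.1R_k\},$$

$$g_\pm(s,y)=\max_{z\in Z_k}\Big[F(s,y)-\frac s{s_k^2}P_z(\zeta)\pm u_z\Big]. \tag{12}$$

The maxima are attained, since $Z$ is discrete, the added set is closed and $P_z(\zeta)$ is coercive in $z$. As $s|\zeta|^2/s_k^2=(R_k^2+|y|^2)/s$, every bracket is affine in $(s,y)$ on the strip.

Let $z$ attain either maximum. Comparing it with a point given by Lemma 5.1 i), we find $P_z(\zeta)\le\rho^2+\kappa(\sqrt{P_z(\zeta)}+\rho)$. Since $\kappa\le\rho$,

$$P_z(\zeta)\le4\rho^2,\qquad|\sigma_z-\sigma|\le R_k/100. \tag{13}$$

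This has three consequences.

- If $\sigma\notin[0.65R_k,0.85R_k]$, all points satisfying (13) have the same $u_z$. The two maxima then have a common maximizer.
- If $\sigma\notin(0.6R_k,0.9R_k)$, the point $z=\zeta$ is a maximizer. So $g_\pm=F\pm k\kappa/(10\sqrt K)$ near $s=s_k$, and the same formula with $k+1$ holds near $s=s_{k+1}$. The pieces thus form locally convex, hence convex, functions on the half-space, and i) holds.
- If $\sigma\in[0.65R_k,0.85R_k]$, all maximizers belong to $Z$ and have their original weights. Since $|u_z-u_{z'}|\le\kappa|\sigma_z-\sigma_{z'}|/s_k$ and $s\ge s_k$, Lemma 5.1 ii) gives a common maximizer after $y$ is moved by at most 120.

In the last case, we first move $y$ by at most 120 to ensure $|y|\le s-120$. The final point then satisfies $|y'|\le s$ and $|y'-y|\le240$.

The gradient of a bracket that attains both maxima is a common subgradient. Where $|y|\le s$, the derivative of $(s,y)\mapsto\zeta$ has norm at most 2. By (13), the subgradient differs from $\nabla F$ by at most $4\rho^2/s_k^2+16\rho/s_k<1$. Outside the open strips, $\nabla F$ itself is a common subgradient. □

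We now reach the main result.

**Theorem 5.3.** *There are absolute constants $c,C>0$ with the following properties, for the Euclidean space $\mathbb R^n$, $n\ge2$, and for $0<h\le1$.*

*i) For every $h$-admissible family and every $f\in\mathcal F$,*

$$f^-\le f\le f^+\le f^-+C\,E_n(h)$$

*at all nodes and on the ball $(1-h)B$.*

*ii) There is an $h$-admissible family such that $f^+(x_i)-f^-(x_i)\ge c\,E_n(h)$ for some $i$.*

**Proof.** i) follows from Propositions 2.1 and 3.3, because $E_n(h)\ge h\sqrt{\ln2}$.

ii) If $\rho h>1/4$, then $n\ge ch^{-2/3}$, and Proposition 4.2 gives $G_n(h)\ge ch^{2/3}\ge cE_n(h)$.

Otherwise, let $K=\lfloor\log_4(1/(\rho h))\rfloor\ge1$ and $R=400/h$. Then $s_K\le R$ and $h\sqrt{nK}\ge cE_n(h)$. For $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, set

$$s(x)=|t|+|y|,\qquad\Phi(x)=(s(x),y).$$

Choose a finite subset of $RB\setminus\{0\}$ that comes within 60 of every point of $RB$. Include $(s_0,0)$ and $(s_K,0)$, with indices 0 and 1.

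For each point $x=(t,y)$ of this set, apply Lemma 5.2 ii) at $\Phi(x)$, and take as node $(\pm(s(x)-|y'|),y')$, with the sign of $t$. This preserves $s(x)$ and moves $x$ by at most $240\sqrt2<340$. The nodes $x_i=(t_i,y_i)$ are therefore within Hausdorff distance $400=Rh$ of $RB$.

Let $(\alpha_i,\beta_i)$ be the common subgradient at $\Phi(x_i)$, and choose $p_i\in\partial s(x_i)$, so that $|p_i|\le\sqrt2$. Put

$$x_i^*=(\alpha_i+4)p_i+(0,\beta_i),\qquad\lambda_i^\pm=g_\pm(\Phi(x_i))+4s(x_i).$$

Then $|x_i^*|\le16$. Since $\alpha_i+4\ge0$,

$$\lambda_j^\pm-\lambda_i^\pm\ge(\alpha_i+4)[s(x_j)-s(x_i)]+\langle\beta_i,y_j-y_i\rangle\ge\langle x_i^*,x_j-x_i\rangle.$$

Finally, $\lambda_0^+=\lambda_0^-$ and $\lambda_1^+-\lambda_1^-=\sqrt{nK}/250$. By (3), $G_n(h)\ge ch\sqrt{nK}\ge cE_n(h)$. □

The upper bounds were proved for $d$ itself. Hence the computable bound $d(0,i)$ of [8] has the optimal worst-case order in the setting of Theorem 5.3.

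## 6. One real variable and final remarks

The restriction $n\ge2$ is necessary. When $X=\mathbb R$, the pairs can be ordered so that both nodes and slopes are nondecreasing, as in [8, Section 8]. Consecutive nodes are at most $2h$ apart, and the slopes increase by at most 2 in total. Thus $h/2\le G_1(h)\le4h$, with no logarithm.

Next, recall the link with optimal transport for the quadratic cost (see [6, Section 2]). The finite cyclically monotone sets are the supports of optimal plans between finitely supported measures, and the solutions of (2) are the values of the corresponding Brenier potentials. Consider such measures, with the support of the source within Hausdorff distance $h$ of $B$ and the target supported in $B$. For $n\ge2$, the largest possible uniform diameter of the set of potentials on that support, modulo constants, is of order $E_n(h)$. This answers Ford's question for the quadratic cost on a ball, uniformly in the dimension.

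Finally, Theorem 4.3 determines the optimal dimension-free exponent for the spaces $\ell_p^n$ when $p=1$ and when $2\le p<\infty$. For $1<p<2$, inequality (5) and Proposition 4.2 place it between $1/2$ and $p/(p+1)$. We have not determined its value in that range.
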